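\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tu}{\tilde{u}}

\title{Incremental Linear Separation via Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ examples that are separable with margin $\gamma$, the Optimistic Perceptron of Hanashiro and Abernethy finds one separating hyperplane using $\Ot(n/\gamma)$ vector additions and inner products. Later methods need about $n\gamma^{-2/3}$. These bounds assume that the data are known in advance. What does it cost to \emph{keep} a perfect separator while the examples arrive? We give a randomized algorithm that produces one at any $B$ moments of an adversarial stream using $\Ot\big(n+\sqrt{n\min\{B,\gamma^{-2}\}}/\gamma\big)$ operations in total. In particular, it separates all $n$ prefixes of the data within the $\Ot(n/\gamma)$ operations that the Optimistic Perceptron spends on one dataset. When $n\geq\gamma^{-4}$ it does so with polylogarithmically many operations per example. It also keeps the Perceptron mistake bound up to a logarithmic factor.
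\end{abstract}

\section{Introduction}
The Perceptron \cite{rosenblatt} separates $n$ points of the unit ball with margin $\gamma$ after at most $\gamma^{-2}$ updates \cite{novikoff}. Finding a misclassified point can take a pass over the data, so it uses $O(n\gamma^{-2})$ vector operations. Hanashiro and Abernethy \cite{ha} took this total as their measure of cost and lowered it to $\Ot(n/\gamma)$ with the Optimistic Perceptron. The smoothed Perceptron \cite{sp} has the same rate. The best bound we know of is $\Ot(n\gamma^{-2/3}+\sqrt n/\gamma)$, due to Carmon, Jambulapati, Jin and Sidford \cite{ball}, and Karmarkar, O'Carroll and Sidford \cite{kos1,kos2} have since shown that $\Ot(\gamma^{-2/3})$ products with the data matrix suffice. These faster methods work on a fixed dataset. The Perceptron does not need one: if the examples arrive one at a time and it is run to convergence after each arrival, its total cost is still $O(n\gamma^{-2})$. We know of no better bound for this incremental problem, apart from computing all $n^2$ inner products. In this work we lower the cost to $\Ot(\min\{n/\gamma,\ n+\sqrt n/\gamma^2\})$. The cost falls further when fewer separators are requested, down to $\Ot(n+\sqrt n/\gamma)$ for a single one.

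Any change of hypothesis may break an old example, which seems to force a new pass each time. Moreover, deterministic methods built from matrix-vector products need $\tilde\Omega(\gamma^{-2/3})$ of them even for one separator \cite{ks}; see \cite{wf} for a randomized counterpart on the associated game. Our algorithm avoids most passes by adding a logarithmic barrier to the exponential loss and keeping the gradient small at all times, even while new examples are brought in. Few examples can then change their margin by much in a short time, and these can be found without reading the others.

Several ingredients are borrowed. Pseudoexamples and optimistic updates come from \cite{ha}, and the extrapolation of proximal centers from \cite{guler}. Tracking slacks by sketches over dyadic time windows is a technique from interior point methods \cite{blss}, and a related data structure was applied to matrix games in \cite{game}. Our gradient estimate is a nested form of variance reduction \cite{svrg,snvrg}.

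\paragraph{Outline.}
Section~\ref{sec:main} states the problem, the main theorem and the algorithm. Section~\ref{sec:comparison} compares the bound with earlier ones. Section~\ref{sec:motivation} explains the design and derives the main theorem from three statements, which are proved in the appendices.

\section{Main Result}
\label{sec:main}

\paragraph{Notation.}
Vectors are boldface, $\norm{\cdot}$ is the Euclidean norm, and logarithms are natural. The symbol $\Ot$ hides powers of $\log(n/\gamma)$, and of $\log d$ when we quote other work. For an example $(\mathbf{x}^{(i)},y^{(i)})\in\R^d\times\{\pm1\}$ we write $\ba_i=y^{(i)}\mathbf{x}^{(i)}$, and we say that $\bw$ \emph{classifies} it if $\inner{\ba_i,\bw}>0$. We assume $\norm{\ba_i}\leq1$; for data of radius $r$, replace $\gamma$ by $\gamma/r$.

\subsection{Problem statement}
At most $n$ examples arrive one at a time. We are promised that some unit vector $\bw^*$ has $\inner{\ba_i,\bw^*}\geq\gamma$ for all of them. After at most $B$ of the arrivals the stream pauses for a \emph{request}, and the algorithm must answer with a vector that classifies every example received so far. The numbers $n\geq2$, $B\geq1$ and $\gamma\in(0,1]$ are known. The examples and the request times may be chosen by an adversary who sees all past answers.

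As in \cite{ha}, an \emph{operation} is an inner product or a (weighted) addition of two vectors in $\R^d$, in exact arithmetic. The problem of \cite{ha} is the case $B=1$.

\begin{theorem}
\label{thm:main}
Let $b=\min\{B,\gamma^{-2}\}$. With probability at least $1-\gamma/n$, Algorithm~\ref{alg:main} answers every request correctly, changes its answer $O(\gamma^{-2}\log\frac n\gamma)$ times, and uses a total of
\[
O\left(\Big(n+\frac{\sqrt{nb}}{\gamma}\Big)\log^{13}\frac n\gamma\right)
\]
operations, together with $\Ot(n+\sqrt{nb}/\gamma)$ steps of scalar computation.
\end{theorem}

\subsection{Incremental Optimistic Perceptron}
The parameters are
\[
L=C_0\Big\lceil\log\frac n\gamma\Big\rceil,\qquad
M=\min\Big\{n,\ \frac1{\gamma^2},\ \frac1\gamma\sqrt{\frac nb}\Big\},\qquad
K=\Big\lceil\frac1{\gamma\sqrt{nb}}\Big\rceil .
\]
Note that $1\leq M\leq n$. The absolute constant $C_0\geq10$ is an integer, chosen so large that each of the finitely many polynomials in $n$, $1/\gamma$ and $L$ arising below is less than $e^{L/4}$. We use the loss $\ell$, weight $\psi$ and scale $\kappa$ given by
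\[
\ell(u)=\frac1n\begin{cases}L-1+e^{-u},&u\leq0,\\ L-\log(1+u),&u\geq0,\end{cases}
\qquad \psi(u)=-\ell'(u),\qquad \kappa(u)=1+\max\{u,0\}.
\]

The work is divided into \emph{phases}. A phase has a fixed center $\bc\in\R^d$ and target $\theta\in[0,L]$. Its state consists of a vector $\bw$, a set of \emph{loaded} examples, the group $N$ of examples loaded most recently, and an offset $\sigma\geq0$. It opens with $\bw=\bc$ and nothing loaded. The \emph{slack} of a loaded example is
\[
u_i=\inner{\ba_i,\bw}-\theta+\sigma\,\mathbf 1[i\in N].
\]
With sums over loaded examples, the objective, the pseudoexample and the negative gradient are
\[
\Phi=\sum_i\ell(u_i)+\frac{\norm{\bw-\bc}^2}{2M},\qquad
\tx=\sum_i\psi(u_i)\ba_i,\qquad
\bg=-\nabla_{\bw}\Phi=\tx-\frac{\bw-\bc}M .
\]
The step \textsc{Load} takes all examples received but not yet loaded, loads them as the new group $N$, and sets $\sigma=e^L-e^{L/2}$. This large offset makes their effect negligible at first.

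A phase also has a tolerance $\tau$, which starts at $n^{-1/2}$. We always write $\eps=\tau/(10L)$ and $\rho=\eps/(25L)$. Computing the slacks or $\bg$ would take a pass over the data. We rely instead on a data structure, the \emph{monitor} (Appendix~\ref{app:A}), which maintains \emph{records} $\tu_i$ and an estimate $\hat\bg$. Its outputs are \emph{correct} if
\begin{equation}
\label{eq:monitor}
|u_i-\tu_i|\leq\kappa(\tu_i)/4\ \text{ for all loaded } i,\qquad \norm{\hat\bg-\bg}\leq\eps .
\end{equation}
Algorithm~\ref{alg:settle} removes the offset while keeping the gradient small. A \emph{round} is a descent step, a tightening step or a \textsc{Load}.

\begin{algorithm}[H]
\caption{\textsc{Settle}}
\label{alg:settle}
\begin{algorithmic}[1]
\Loop
  \If{$\sum_i\psi(\tu_i)+\norm{\bw-\bc}^2/(2M)>6L$}
     \State mark the phase as \emph{aborted} and \Return
  \ElsIf{$\norm{\hat\bg}>5\eps$}
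     \State $\bw\gets\bw+\rho\,\hat\bg/\norm{\hat\bg}$ \Comment{descent}
  \ElsIf{$\sigma>0$}
     \State $\sigma\gets\max\big\{0,\ \sigma-1/\big(4n\sum_{i\in N}\psi(\tu_i)\big)\big\}$ \Comment{tightening}
  \Else
     \State \Return
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} answers a request. Between requests it keeps its last answer, its last phase and a vector $\bv$. The answer and $\bv$ both start at $\mathbf 0$. Wherever it uses $\tx$, it computes this vector exactly with $O(n)$ operations.

\begin{algorithm}[H]
\caption{Incremental Optimistic Perceptron (one request)}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{if} the last answer classifies all examples received since the last request \textbf{then return} it
\If{$K=1$ and an earlier phase exists}
  \State resume the last phase: \textsc{Load}; \textsc{Settle}
  \State \textbf{if} not aborted \textbf{then return} $\bw$
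  \State $\bv\gets\bv+M\tx$ \label{line:late}
\EndIf
\Loop \Comment{each repetition is a \emph{sweep}}
  \State $\bz_0\gets\mathbf 0$, \ $\bv_0\gets\bv$
  \For{$k\gets1$ \textbf{to} $K$}
    \State open a phase with $\bc=\bz_{k-1}+\bv_{k-1}$ and $\theta=kL/K$ \Comment{optimistic center}
    \State \textsc{Load}; \textsc{Settle}
    \While{$k<K$, not aborted, and $\tau>(nK)^{-1/2}$}
      \State $\tau\gets\tau/2$; \textsc{Settle}
    \EndWhile
    \State $\bz_k\gets\bw$, \ $\bv_k\gets\bv_{k-1}+M\tx$ \Comment{add the pseudoexample}
    \State \textbf{if} aborted \textbf{then} set $\bv\gets\bv_k$ and begin a new sweep
  \EndFor
  \State \Return $\bz_K$
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Comparison}
\label{sec:comparison}
Our result is asymptotic. We have not optimized the constants or the logarithms, and we report no experiments. The table lists operation counts up to logarithmic factors.

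\begin{center}
\begin{tabular}{lll}
\hline
 & one separator & a separator after every arrival\\
\hline
Perceptron \cite{novikoff} & $n\gamma^{-2}$ & $n\gamma^{-2}$\\
All inner products (scalar work ignored) & $n^2$ & $n^2$\\
Optimistic Perceptron \cite{ha} & $n\gamma^{-1}$ & not treated\\
Ball acceleration \cite{ball} & $n\gamma^{-2/3}+\sqrt n\,\gamma^{-1}$ & not treated\\
Theorem~\ref{thm:main} & $n+\sqrt n\,\gamma^{-1}$ & $\min\{n\gamma^{-1},\ n+\sqrt n\,\gamma^{-2}\}$\\
\hline
\end{tabular}
\end{center}

The last column improves whenever $n$ is polynomially larger than $1/\gamma$. At $n=\gamma^{-2}$ it drops from $n^2$ to $n^{3/2}$, and at $n=\gamma^{-4}$ from $n^{3/2}$ to $n$. For $n\gg\gamma^{-8/3}$, separating every prefix costs less than the earlier bounds for a single dataset.

In running time, Theorem~\ref{thm:main} gives $\Ot(nd+d\sqrt{nb}/\gamma)$. For $B=1$ this can be compared with methods that read individual coordinates. It matches the bound $\Ot(nd+\sqrt{nd(n+d)}/\gamma)$ of \cite{vr} when $d\geq n$ and has a smaller second term when $n\gg d$. It also removes the middle term from the bound $\Ot(nd+n(d/\gamma)^{2/3}+d/\gamma^2)$ of \cite{game}. For a single dataset, the methods of \cite{chw}, \cite{kos2} and \cite{blss} can still be faster when the data are, respectively, very high dimensional, sparse, or low dimensional.

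\section{Motivation -- Optimism Without Rescanning}
\label{sec:motivation}
The algorithm works on two time scales. Within a phase it follows the minimizer of $\Phi$ as examples are brought in. Across phases it behaves like a Perceptron whose mistakes are the aborts. We treat the two in turn, assuming that the monitor is correct, and then account for the monitor. Theorems~\ref{thm:phase} and~\ref{thm:aborts} are proved in Appendix~\ref{app:B}, and Theorem~\ref{thm:monitor} in Appendix~\ref{app:A}.

\subsection{Following a moving minimizer}
Let $D(u',u)=\ell(u')-\ell(u)+\psi(u)(u'-u)$ be the Bregman divergence of the loss. Under the exponential loss, a well classified example can move freely without affecting the objective. Under our loss, a small change $\Delta$ in any slack $u$ contributes at least about $\frac1n(\Delta/\kappa(u))^2$ to the divergence. Part (b) below therefore says that only $O(t)$ slacks change by a constant fraction of their scale over $t$ rounds. Part (c) says that each further group costs about $M$ rounds, where a pass would cost $n$.

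\begin{theorem}
\label{thm:phase}
Follow a phase with $\norm{\bc}\leq e^{L/4}$ up to any moment such that all monitor outputs acted on so far were correct. Let $J$ be the number of groups loaded in it. Then:
\begin{enumerate}
\item[(a)] In every state, $\norm{\bg}\leq\tau$ and $\norm{\bw-\bc}\leq\sqrt{12ML}+1$.
\item[(b)] No round moves a slack by more than $\kappa(\tu_i)/4$. If state $t$ comes $t-s$ rounds after state $s$, at the same tolerance $\tau$, then
\[
\sum_{i\text{ loaded in state }s}D(u_{t,i},u_{s,i})\leq\tau^2(t-s).
\]
\item[(c)] The number of rounds is $O(L^5n+L^4JM)$.
\item[(d)] If \textsc{Settle} aborts, then $\Phi\geq3L-1$. If it returns without aborting, then $\inner{\ba_i,\bw}\geq\theta-L/2$ for all loaded $i$.
\item[(e)] If $K=1$ and $M\leq\sqrt n$, then $J\leq2+240M/L$.
\end{enumerate}
\end{theorem}

\subsection{Learning from aborted phases}
Each abort moves $\bv$ toward a multiple of $\bw^*$. When $K=1$ this is Novikoff's argument applied to pseudoexamples. When $K>1$, the center of phase $k\geq2$ is close to $2\bz_{k-1}-\bz_{k-2}$, a guess that the last displacement will be repeated. This optimism divides the bound on the number of aborts by $K^2$, while a sweep costs only $K$ phases.

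\begin{theorem}
\label{thm:aborts}
As long as all monitor outputs acted on have been correct, every center satisfies $\norm{\bc}\leq e^{L/4}$, and at most $L/(\gamma^2K^2M)$ phases have aborted.
\end{theorem}

\subsection{Counting operations}
Call the part of a phase spent at one tolerance a \emph{run}. A phase has $O(L)$ runs. Theorem~\ref{thm:phase}(b) allows the monitor to work at polylogarithmic amortized cost per round.

\begin{theorem}
\label{thm:monitor}
With probability at least $1-e^{-L/2}$, the following holds throughout the first $e^{L/4}$ states of the algorithm. All monitor outputs are correct, and a run of $T$ rounds costs $O(L^3n+L^7T)$ operations and $\Ot(n+T)$ scalar steps.
\end{theorem}

The main theorem follows by combining these three statements.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Theorem~\ref{thm:monitor}, which has probability at least $1-\gamma/n$. The counts below apply to every initial segment of the execution with at most $e^{L/4}$ states. They bound its length by a polynomial in $n$, $1/\gamma$ and $L$, which is less than $e^{L/4}$. Hence they apply to the whole execution.

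A new answer comes from a phase with $\theta=L$ in which all received examples are loaded, so it is correct by Theorem~\ref{thm:phase}(d). A repeated answer has been checked on the new examples, at a total cost of at most $n$ operations. By Theorems~\ref{thm:phase}(c) and~\ref{thm:monitor}, a phase with $J$ groups costs
\begin{equation}
\label{eq:phasecost}
O(L^{12}n+L^{11}JM)
\end{equation}
operations. This includes its at most two exact computations of $\tx$.

Suppose $K>1$. Then $nb<\gamma^{-2}$, so $b=B$ and $M=n$. By Theorem~\ref{thm:aborts} there are at most $B+L/(\gamma^2K^2n)\leq(L+1)b$ sweeps. Each has at most $K\leq2/(\gamma\sqrt{nb})$ phases, all with $J=1$. The total cost is $O(L^{13}bKn)=O(L^{13}\sqrt{nb}/\gamma)$. The answer changes at most $B\leq\gamma^{-2}$ times.

Suppose $K=1$, so that $\gamma^{-2}\leq\sqrt{nb}/\gamma$. Every phase but the first follows an abort, so there are $P\leq1+L/(\gamma^2M)$ phases. We claim that they load $P+O(Lb)$ groups in all. If $b=B$, this holds because each request resumes at most one phase. If $b=\gamma^{-2}$, then $M\leq\min\{\sqrt n,\gamma^{-2}\}$, and Theorem~\ref{thm:phase}(e) bounds the number of groups by $P(2+240M/L)=O(L/\gamma^2)$. Each change of answer needs both a request and a group, so in either case there are $O(L/\gamma^2)$ changes. Summing \eqref{eq:phasecost} and using $M\leq n$ gives a total cost of
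\[
O\Big(L^{13}\Big(n+\frac n{\gamma^2M}+bM\Big)\Big).
\]
Finally, $bM\leq\sqrt{nb}/\gamma$ and $n/(\gamma^2M)=\max\{\gamma^{-2},\,n,\,\sqrt{nb}/\gamma\}\leq n+\sqrt{nb}/\gamma$. The scalar steps are counted in the same way.
\end{proof}

\section{Conclusion}
A perfect separator can be maintained over a whole stream within the budget that the Optimistic Perceptron needs for one dataset, up to logarithmic factors. When $n\geq b/\gamma^2$ the cost is $\Ot(n)$, which is essentially that of touching each example once. We do not claim that the term $\sqrt{nb}/\gamma$ is optimal outside this range. It also remains open whether the same bound can be reached without randomness, or without the $\Ot(n)$ extra vectors that the monitor stores.

\appendix

\section{Algorithmic details}
\label{app:A}
This appendix constructs the monitor and proves Theorem~\ref{thm:monitor}. It uses Theorems~\ref{thm:phase} and~\ref{thm:aborts}, whose proofs need nothing from it except the following lemma.

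\begin{lemma}
\label{lem:local}
We have $\ell''=\psi/\kappa\leq\psi$ and $\psi\kappa\geq1/n$. If $u$ and $u'$ lie within $\kappa(\tu)/2$ of $\tu$, then
\[
\frac12\leq\frac{\psi(u)}{\psi(\tu)}\leq2,\qquad
\frac13\leq\frac{\ell''(u)}{\ell''(\tu)}\leq4,
\]
\[
\frac{(u'-u)^2}{\kappa(\tu)^2}\leq6n\,D(u',u),\qquad
\frac{(\psi(u')-\psi(u))^2}{\psi(\tu)}\leq96\,D(u',u).
\]
\end{lemma}
\begin{proof}
The first sentence follows from the definitions. Since $(\log\psi)'=-1/\kappa$ and $\kappa$ is 1-Lipschitz,
\[
\Big|\log\frac{\psi(u)}{\psi(\tu)}\Big|\leq\int_0^{\kappa(\tu)/2}\frac{dx}{\kappa(\tu)-x}=\log2 .
\]
Together with $\kappa(u)/\kappa(\tu)\in[\frac12,\frac32]$, this gives the bounds on $\ell''$. Therefore $D(u',u)\geq\frac{\psi(\tu)}{6\kappa(\tu)}(u'-u)^2$ and $|\psi(u')-\psi(u)|\leq\frac{4\psi(\tu)}{\kappa(\tu)}|u'-u|$. The last two claims follow, using $\psi\kappa\geq1/n$ and $\kappa\geq1$.
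\end{proof}

The monitor starts afresh with each run. Number the states of the run $t=0,1,\dots$; we need only consider $t<2^L$. In state $0$ it computes all slacks and $\tx_0$ exactly. A \emph{window} of level $j\in\{0,\dots,L-1\}$ is an interval $(s,t]$ with $t-s=2^j$ and $s$ divisible by $2^j$. Every interval $(t_0,t]$ is a disjoint union of at most $2L$ windows, and of at most $L$ windows if $t_0=0$. For the current window of each level, the monitor stores $\bw_s$, $\sigma_s$, and the index ranges of $N$ and of the loaded examples in state $s$. It can then compute any $u_{s,i}$ with one operation.

When analyzing state $t$ we assume that all earlier outputs were correct. By Theorem~\ref{thm:aborts}, Theorem~\ref{thm:phase}(b) then holds up to and including state $t$.

\subsection{Record update}
To \emph{refresh} example $i$ in state $t$ is to set $\tu_i=u_{t,i}$. In each state $t\geq1$ the monitor takes two steps.
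\begin{enumerate}
\item If the last round was a \textsc{Load}, it refreshes the new group and the group before it.
\item Call $i$ \emph{quiet} for a window $(s,t]$ if it was already loaded in state $s$ and has not been refreshed in states $s+1,\dots,t-1$ or in step 1 of state $t$. For each window ending at $t$, the monitor finds all quiet $i$ with
\[
|\xi_i|>\frac1{8L},\qquad\text{where }\ \xi_i=\frac{u_{t,i}-u_{s,i}}{\kappa(\tu_i)} .
\]
It then refreshes all the examples it found.
\end{enumerate}
The resulting records are correct. Indeed, if $i$ was last refreshed in state $t_0<t$, split $(t_0,t]$ into at most $2L$ windows. Example $i$ was quiet for each of them, and its slack moved by at most $\kappa(\tu_i)/(8L)$ over each.

For a quiet $i$, the same record was correct in states $s$ and $t-1$, and the last round moved the slack by at most $\kappa(\tu_i)/4$. So Lemma~\ref{lem:local} applies to $u_{s,i}$ and $u_{t,i}$, and Theorem~\ref{thm:phase}(b) gives
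\begin{equation}
\label{eq:mass}
\sum_{i\text{ quiet}}\xi_i^2\leq6n\tau^2(t-s)\leq6(t-s).
\end{equation}
Thus step 2 finds $O(L^2(t-s))$ examples per window. Step 1 refreshes each example at most twice. A run of $T$ rounds therefore has $O(n+L^3T)$ refreshes.

It remains to carry out the search in step 2. Because of step 1, a quiet example does not enter or leave $N$ during the window. Hence $\xi_i$ is the inner product of
\[
\bar\ba_i=\frac{(\ba_i,\ \mathbf 1[i\in N])}{\kappa(\tu_i)}
\qquad\text{with}\qquad(\bw_t-\bw_s,\ \sigma_t-\sigma_s).
\]
Draw independent uniform signs $\omega_{l,i}$ for $l\leq m=48L$ and $i\leq n$. For each level, keep a balanced binary tree with leaves $1,\dots,n$. Each node stores the $m$ vectors $\sum_i\omega_{l,i}\bar\ba_i$, summed over the examples below it that are still quiet for the current window of that level. A refreshed example is removed from each tree that holds it and is inserted again when that tree's next window begins. This costs $O(L^3)$ operations per refresh.

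With $m$ inner products we can compute the \emph{score} $\frac1m\sum_l(\sum_i\omega_{l,i}\xi_i)^2$ of a node. We use the following bound of Achlioptas \cite{achlioptas}: for fixed numbers $\xi_i$, this quantity lies between $\frac12\sum_i\xi_i^2$ and $\frac32\sum_i\xi_i^2$, except with probability $2e^{-m/24}\leq e^{-L}$. Call such a score \emph{accurate}.

Starting at the root, we expand every node whose score is at least $\frac12(8L)^{-2}$, and we test the leaves we reach exactly. If all scores are accurate, this finds exactly the required examples. Moreover, by \eqref{eq:mass} it expands $O(L^2(t-s))$ nodes at each depth, so it costs $O(L^4(t-s))$ operations. In total, the records of a run cost $O(L^3n+L^6T)$ operations.

\subsection{Gradient update}
The estimate $\hat\bg$ is needed only if the phase does not abort in state $t$. So we may assume that $Z=\sum_i\psi(\tu_i)\leq6L$ after the refreshes. For each window $(s,t]$ ending at $t$, we estimate $\tx_t-\tx_s$ to within $\eps/L$.

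The terms of examples refreshed during $(s,t]$, including newly loaded ones, are summed exactly. This costs $O(L)$ operations per refresh over all levels. For the remaining terms, draw a loaded $i$ with probability $q_i=\psi(\tu_i)/Z$ and form
\[
\mathbf y=\frac{\psi(u_{t,i})-\psi(u_{s,i})}{q_i}\,\ba_i ,
\]
with $\mathbf y=\mathbf 0$ if $i$ was refreshed during the window. The mean of $\mathbf y$ is the sum of the remaining terms. Their records are correct in both states, so Lemma~\ref{lem:local} and Theorem~\ref{thm:phase}(b) give
\[
\mathbb E\norm{\mathbf y}^2\leq96Z\tau^2(t-s)=O\big(L^3\eps^2(t-s)\big).
\]
By Chebyshev's inequality, an average of $O(L^5(t-s))$ fresh draws is within $\eps/(3L)$ of the mean with probability at least $3/4$.

We amplify this by the median trick \cite{ny}. Form $O(L)$ such averages, and select one that is within $2\eps/(3L)$ of more than half of them. By Hoeffding's inequality, except with probability $e^{-L}$, more than half of the averages are within $\eps/(3L)$ of the mean. In that case a valid selection exists, and every valid selection has error at most $\eps/L$.

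Adding to $\tx_0$ the estimates for the at most $L$ windows that make up $(0,t]$, and subtracting $(\bw_t-\bc)/M$, gives a vector $\hat\bg$ that satisfies \eqref{eq:monitor}. Sampling and selection cost $O(L^6(t-s))$ operations per window, hence $O(L^7T)$ per run. A binary tree of partial sums of the $\psi(\tu_i)$ supports each draw and each update in $O(\log n)$ scalar steps. It also supplies the sums used by \textsc{Settle}.

\subsection{Failure probability}
The vectors being sketched depend on earlier steps, so the bound on the scores needs an argument. Consider an ideal execution, against the same adversary, in which step 2 is performed by exhaustive search. Stop it after $e^{L/4}$ states or at the first window estimate with error above $\eps/L$. This execution does not depend on the signs. Conditionally on it, each node score of each window is therefore inaccurate with probability at most $e^{-L}$. Each window estimate uses fresh draws, so it fails with probability at most $e^{-L}$ given the past.

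A state involves at most $L$ window estimates and $2nL$ scores. The probability of any failure is thus at most $(2n+1)Le^{L/4}e^{-L}\leq e^{-L/2}$. If there is none, then by induction on the states the real execution coincides with the ideal one, its outputs are correct, and the cost bounds above hold. This proves Theorem~\ref{thm:monitor}. \qed

\section{Progress bound proofs}
\label{app:B}

\subsection{Proof of Theorem~\ref{thm:phase}}
Write $V=\sum_i\psi(\tu_i)+\norm{\bw-\bc}^2/(2M)$ and $\tilde p=\sum_{i\in N}\psi(\tu_i)$. Every round starts from a state with $V\leq6L$ and moves $\bw$ by at most $\rho\leq1/4$. This gives the second claim of (a). It follows that $|\inner{\ba_i,\bw}-\theta+1|\leq e^{L/2}$, and so $1+u_i\leq e^L$ in every state. In this range,
\[
\ell(u_i)\geq0\qquad\text{and}\qquad\psi(u_i)-\frac1n\leq\ell(u_i)\leq\psi(u_i)+\frac Ln .
\]
By Lemma~\ref{lem:local}, in any state with correct records,
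\begin{equation}
\label{eq:sandwich}
V/2-1\leq\Phi\leq2V+L .
\end{equation}

\paragraph{One round.}
A descent moves each slack by at most $1/4$. A tightening moves the slack of $i\in N$ by at most $1/(4n\tilde p)\leq\kappa(\tu_i)/4$, because $\tilde p\geq\psi(\tu_i)\geq1/(n\kappa(\tu_i))$. A \textsc{Load} moves no existing slack, since the previous group, if any, has offset zero by then. This is the first claim of (b). In particular, the slacks stay within $\kappa(\tu_i)/2$ of their records along the whole step, and Lemma~\ref{lem:local} applies there.

Along a descent step, the Hessian of $\Phi$ in $\bw$ has norm at most $4\sum_i\psi(\tu_i)+1/M\leq25L$. So $\bg$ changes by at most $25L\rho=\eps$. We also have $\norm{\bg}>4\eps$ and $\inner{\bg,\hat\bg}/\norm{\hat\bg}\geq\norm{\bg}-2\eps$. Hence the step lowers $\Phi$ by at least
\begin{equation}
\label{eq:descent}
\rho(\norm{\bg}-3\eps)\geq\rho\eps=\frac{\tau^2}{2500L^3}.
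\end{equation}

A tightening raises $\Phi$ by an amount between $0$ and $2\tilde p/(4n\tilde p)=1/(2n)$. Since $\ell''\leq\psi$, it changes $\bg$ by at most $1/(2n)$ as well. The same two bounds hold for a \textsc{Load}: each new example has $1+u_i\geq e^L-2e^{L/2}$, so its loss and its weight lie in $[0,4e^{-L/2}/n]$. Both kinds of round occur only when $\tau=n^{-1/2}$ and $\norm{\bg}\leq6\eps$. By \eqref{eq:sandwich}, every round starts with $\Phi\leq13L$, so $0\leq\Phi\leq14L$ in every state.

Finally, let $s$ and $t$ be two states with the same loaded examples, and put $p_s=\sum_{i\in N}\psi(u_{s,i})$. Convexity of $\ell$ gives
\begin{align}
\Phi_t-\Phi_s&\geq p_s(\sigma_s-\sigma_t)-\inner{\bg_s,\bw_t-\bw_s}+\frac{\norm{\bw_t-\bw_s}^2}{2M}\label{eq:convex}\\
&\geq p_s(\sigma_s-\sigma_t)-\frac M2\norm{\bg_s}^2 .\label{eq:convex2}
\end{align}

\paragraph{Part (a).}
The phase opens with $\bg=\mathbf 0$. After a tightening, a \textsc{Load} or a halving of $\tau$, we have $\norm{\bg}\leq12\eps+\tau/2\leq\tau$. Suppose such a state is followed by $k$ consecutive descents, and let $h_1,\dots,h_k$ be the values of $\norm{\bg}$ at their starting points. By \eqref{eq:convex2} they lower $\Phi$ by at most $M\tau^2/2$ in total, so \eqref{eq:descent} gives
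\begin{equation}
\label{eq:stretch}
k\leq1250ML^3\leq e^L .
\end{equation}
We now adapt the suffix averaging argument of Shamir and Zhang \cite{sz}. Let $\mu_j$ be the mean of $h_{k-j+1},\dots,h_k$. The last $j$ steps lower $\Phi$ by at least $j\rho(\mu_j-3\eps)$ by \eqref{eq:descent}, and by at most $j\rho\,h_{k-j+1}$ by convexity. Hence $h_{k-j+1}\geq\mu_j-3\eps$. For $j\geq2$, substituting this into $j\mu_j=(j-1)\mu_{j-1}+h_{k-j+1}$ gives $\mu_{j-1}\leq\mu_j+3\eps/(j-1)$. Therefore
\[
h_k=\mu_1\leq\mu_k+3\eps(1+\log k)\leq h_1+3\eps(2+L).
\]
The $k$th step adds at most $\eps$. After it, $\norm{\bg}\leq\tau/2+(19+3L)\eps\leq\tau$, since $L\geq10$.

\paragraph{Part (b).}
The offset of a given example never increases, so $u_{t,i}-u_{s,i}\leq\inner{\ba_i,\bw_t-\bw_s}$. Examples loaded after state $s$ have nonnegative loss, and the quadratic term of $\Phi$ is convex. These three facts give
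\[
\sum_{i\text{ loaded in state }s}D(u_{t,i},u_{s,i})\leq\Phi_t-\Phi_s+\inner{\bg_s,\bw_t-\bw_s}.
\]
Each round raises $\Phi$ by at most $\tau^2/2$. By (a), the inner product is at most $\tau\rho(t-s)\leq\tau^2(t-s)/2$.

\paragraph{Part (c).}
There are $O(L)$ runs with $\tau<n^{-1/2}$. They consist of descents only, so by \eqref{eq:stretch} they contain $O(L^4n)$ rounds.

Now let $\tau=n^{-1/2}$ and fix a group. Let $0$ denote the state just after it is loaded, and $E$ the last state so far of the call to \textsc{Settle} that follows. Put
\[
\delta=\Phi_E-\Phi_0+M/n .
\]
By \eqref{eq:convex2} and (a), $\Phi_E-\Phi_0\geq-M/(2n)$, so $\delta\geq M/(2n)$. For $0\leq t\leq E$, adding \eqref{eq:convex2} for the pairs $(0,t)$ and $(t,E)$ shows that
\[
p_t(\sigma_t-\sigma_E)\leq\delta .
\]
Every tightening except the last lowers $\sigma$ by the full amount
\[
\frac1{4n\tilde p}\geq\frac1{8np_t}\geq\frac{\sigma_t-\sigma_E}{8n\delta}.
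\]
This amount is also at least $1/(24nL)\geq e^{-L}$. So $\sigma-\sigma_E$ lies in $[e^{-L},e^L]$ before each such step, and the step multiplies it by at most $e^{-1/(8n\delta)}$. There are therefore at most $2+16nL\delta=O(nL\delta)$ tightenings.

The tightenings raise $\Phi$ by $O(L\delta)$ in total. Since $\Phi_0-\Phi_E\leq M/(2n)\leq\delta$, the descents lower it by $O(L\delta)$ in total. By \eqref{eq:descent} there are $O(nL^4\delta)$ descents.

The phase opens with $\Phi=0$, and a \textsc{Load} never lowers $\Phi$. Thus
\begin{equation}
\label{eq:telescope}
\sum_{\text{groups}}(\Phi_E-\Phi_0)\leq14L .
\end{equation}
The values of $\delta$ therefore sum to at most $14L+JM/n$, which proves (c).

\paragraph{Part (d).}
At an abort, $V>6L$, and \eqref{eq:sandwich} gives the claim. At any other return, $\sigma=0$ and $\psi(u_i)\leq2V\leq12L$. Hence $u_i\geq-\log(12nL)\geq-L/2$.

\paragraph{Part (e).}
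Here $\theta=L$. Consider a group other than the first and the last, with states $0$ and $E$ as above. It was loaded because the previous answer $\bw_0$ had $\inner{\ba_i,\bw_0}\leq0$ for one of its members. Its call to \textsc{Settle} returned without aborting, so $\inner{\ba_i,\bw_E}\geq L/2$ by (d). Hence $x=\norm{\bw_E-\bw_0}\geq L/2\geq4$. Since $\norm{\bg_0}\leq n^{-1/2}\leq1/M$, inequality \eqref{eq:convex} gives
\[
\Phi_E-\Phi_0\geq\frac{x^2}{2M}-\frac xM\geq\frac{L^2}{16M}.
\]
The first and the last group each contribute at least $-1/2$ to \eqref{eq:telescope}. So $(J-2)L^2/(16M)\leq15L$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:aborts}}
Let $\bv^*=\frac L{\gamma K}\bw^*$, so that $\inner{\ba_i,\bv^*}\geq L/K$ for all $i$. We show by induction on the phases that all centers have norm at most $e^{L/4}$, and that each abort lowers $\norm{\bv-\bv^*}^2$ by at least $ML$. Since $\bv$ starts at $\mathbf 0$ and changes only at aborts, their number is then at most $\norm{\bv^*}^2/(ML)=L/(\gamma^2K^2M)$.

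Fix a sweep. Write $\bc_j$ for the center of its $j$th phase, and $\bz_j$, $\tx_j$, $\bg_j$, $u_{j,i}$ for the final values of $\bw$, $\tx$, $\bg$, $u_i$ in that phase. Let $\bv_j=\bv_{j-1}+M\tx_j$. When $K=1$, a resumed phase counts as part of the sweep that opened it, so line~\ref{line:late} of Algorithm~\ref{alg:main} also sets $\bv$ to $\bv_1$. By the definition of $\bg$,
\begin{equation}
\label{eq:step}
\bz_j-\bc_j=M(\tx_j-\bg_j),\qquad\text{and so}\qquad\bz_j-\bz_{j-1}=\bv_j-M\bg_j .
\end{equation}

By induction, $\norm{\bv_0}\leq2\norm{\bv^*}\leq2L/\gamma$. By Theorem~\ref{thm:phase}(a) and \eqref{eq:step}, each completed phase has $\norm{\bz_j-\bc_j}=O(\sqrt{nL})$ and $\norm{\bv_j-\bv_{j-1}}=O(\sqrt{nL})$. The next center thus has norm $O(KL/\gamma+K^2\sqrt{nL})$. This is at most $e^{L/4}$, because $K\leq2/\gamma$.

Now suppose phase $k$ aborts, and let $S$ be the set of examples loaded at that moment. If $k>1$, the earlier phases of the sweep loaded the same set and ended with $\sigma=0$. Put $u_{0,i}=0$ and $f_j=\sum_{i\in S}\ell(u_{j,i})$, so that $f_0\leq L$. For $1\leq j\leq k$ and $i\in S$,
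\[
u_{j,i}-u_{j-1,i}\geq\inner{\ba_i,\bz_j-\bz_{j-1}}-\frac LK\geq\inner{\ba_i,\ \bz_j-\bz_{j-1}-\bv^*}.
\]
By convexity of $\ell$ and \eqref{eq:step},
\[
f_j-f_{j-1}\leq-\sum_{i\in S}\psi(u_{j,i})(u_{j,i}-u_{j-1,i})\leq-\inner{\tx_j,\bv_j-\bv^*}+M\inner{\tx_j,\bg_j}.
\]
The quantity $R_j=\norm{\bv_j-\bv^*}^2/(2M)$ satisfies
\[
R_j-R_{j-1}=\inner{\tx_j,\bv_j-\bv^*}-\frac M2\norm{\tx_j}^2 .
\]
Adding the last two displays and completing the square with \eqref{eq:step}, we obtain
\[
(f_j+R_j)-(f_{j-1}+R_{j-1})\leq-\frac{\norm{\bz_j-\bc_j}^2}{2M}+\frac M2\norm{\bg_j}^2 .
\]
By Theorem~\ref{thm:phase}(a), $\norm{\bg_j}^2\leq1/(nK)$ for $j<k$, and $\norm{\bg_k}^2\leq1/n$. As $M\leq n$, the gradient terms sum to at most $1$. Summing over $j$ gives
\[
f_k+\frac{\norm{\bz_k-\bc_k}^2}{2M}+R_k-R_0\leq L+1 .
\]
The first two terms are the value of $\Phi$ at the abort, which is at least $3L-1$ by Theorem~\ref{thm:phase}(d). Hence $R_k\leq R_0-(2L-2)$, and replacing $\bv=\bv_0$ by $\bv_k$ lowers $\norm{\bv-\bv^*}^2$ by at least $ML$. \qed

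\end{document}
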